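# Backdoors the Input Hessian Cannot See: A Sharp Threshold for Multi-Output Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of the loss with respect to the input has been proposed as a test for backdoor poisoning. We determine how far this test can be pushed in multi-output ridge regression, even by an auditor who is given the clean model's Hessian. On balanced data satisfying an explicit matrix inequality, we construct a poisoning that changes the classifier but leaves the input Hessian, the weight Hessian and all stepwise residual sums of squares exactly unchanged.

We then take $K\to\infty$ Gaussian classes with orthogonal means of length $a\asymp\sqrt{\log K}$, $p\ge K$ features, $n\gg pK$ samples and a random trigger direction. For linear models without intercept, the sharp trigger norm at which a backdoor can pass the audit is

$$\alpha_*=\frac{b}{\sqrt{K/p}\,\sqrt{1-b^2/a^2}+\delta}.$$

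Here $b<a$ is the signal needed for the required clean accuracy, and $\delta=o(1/\sqrt{\log K})$ is the auditor's tolerance, which may be zero. Above $\alpha_*$, poisoning a vanishing fraction of the data gives efficacy tending to one. Below it, no poisoning budget suffices. At the population level, exact invisibility extends to every symmetric loss and every learner equivariant under input rotations and label permutations. That backdoor is effective when the clean learner predicts the nearest class mean, as softmax regression does.

## 1 Introduction

A model trained on untrusted data may carry a backdoor: it behaves normally until a trigger is added to its input, and then outputs a class chosen by the attacker [Gu et al., 2017]. Granziol and Flynn [2025] propose to find backdoors with the input Hessian. They prove that its eigenvector aligns with the trigger in single-output ridge regression. They explain a similar spike in multi-output regression through stepwise regression, and remove leading eigenvectors as a defence.

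Several works examine what such tests can miss. Hong et al. [2022] reduce curvature signatures empirically by editing weights. Granziol [2026], the closest work to ours, identifies a regime of nonlinear kernel regression in which poisons stay effective while their curvature tends to zero. That analysis has a single output and finds no such regime for linear kernels. Flynn et al. [2026] analyse additive poisoning of binary linear classifiers under convex losses. Goldwasser et al. [2022] and Bogdanov et al. [2026] obtain much broader undetectability, but their attacker controls the training procedure.

These results leave open whether poisoning alone can keep the Hessian exactly fixed, and what the best possible Hessian test guarantees. We answer both questions for multi-output ridge regression on a Gaussian mixture with many classes and $n\gg pK$. To our knowledge, this gives the first poisoning backdoor whose input and weight Hessians equal the clean ones, and the first matching lower bound for backdoors that pass an input Hessian audit.

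Section 2 explains the mechanism. Section 3 gives the construction for general balanced data, and Section 4 proves that it reaches the optimal trigger norm in the Gaussian model. Section 5 treats other losses and nonlinear learners at the population level. Full proofs are in Appendix A.

## 2 Motivation

Let $X\in\mathbb R^{p\times n}$ hold the inputs and $Y\in\{0,1\}^{K\times n}$ the one-hot labels, with $n/K$ samples per class. Write $\Sigma=XX^T/n$, and let $M=(K/n)XY^T$ be the matrix of class means. When $\Sigma+\lambda I$ is invertible, minimising $\frac1n\|Y-B^TX\|_F^2+\lambda\|B\|_F^2$ gives

$$B=\tfrac1K(\Sigma+\lambda I)^{-1}M. \tag{1}$$

The model predicts the class with the largest entry of $B^Tx$. Up to constant factors, its weight Hessian is $I_K\otimes(\Sigma+\lambda I)$, and its input Hessian at every point is

$$H=BB^T.$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $t$ is the target class, and $\alpha v$ is the trigger, with $\|v\|=1$.

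### 2.1 What the input Hessian determines

With one output, $H$ determines the model up to sign. With $K$ outputs, $B'B'^T=BB^T$ holds exactly when $B'=BR$ for an orthogonal $K\times K$ matrix $R$. This is the rotational indeterminacy familiar from factor analysis [Anderson and Rubin, 1956]. An attacker can exploit it only if some rotation creates a backdoor, preserves clean accuracy, and can be reached by changing few samples.

### 2.2 Why many classes help the attacker

The trigger shifts the scores by $r=\alpha B^Tv$. The Hessian fixes the length of this shift, since $\|r\|^2=\alpha^2v^THv$. Predictions, however, depend on its largest entries.

In a clean model, the response to a random trigger is spread over all classes, with entries of size about $\|r\|/\sqrt K$. A rotation through an angle $\varphi$ can collect $\|r\|\sin\varphi$ of it on the target class. The cost is a factor $\cos\varphi$ in that class's clean signal. The spike heuristic of Granziol and Flynn [2025, Section 2.2] assumes that the trigger has no overlap with the clean Hessian's outliers. With many classes, the chance overlap of a random direction is enough to carry a backdoor.

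## 3 Moment matching approach to data backdooring

We first show how to move the class means while fixing $\Sigma$. Choose a set $\mathcal S$ containing a fraction $\theta$ of each class. Let $A\in\mathbb R^{p\times K}$ be its matrix of class means, and let

$$W=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}(x_i-Ae_{y_i})(x_i-Ae_{y_i})^T.$$

**Proposition 3.1.** *Suppose $W\succ0$. Given $M'\in\mathbb R^{p\times K}$, put*

$$A'=A+\theta^{-1}(M'-M),\qquad W'=W+\tfrac1K(AA^T-A'A'^T).$$

*The inputs in $\mathcal S$ can be changed so that the class means become $M'$ and $\Sigma$ is unchanged if and only if $W'\succeq0$. This holds whenever $\|A'\|^2\le K\lambda_{\min}(W)$.*

*If moreover $M'=MR$ with $R$ orthogonal, the poisoned model is $BR$. For every $\lambda$ and every subset of features on which the regression is well posed, the following are then exactly unchanged:*

- *the input Hessian and the weight Hessian;*
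- *the second moment matrix of the input gradient over the training set;*
- *the residual sum of squares, summed over outputs, and hence every stepwise regression gain $\Delta\mathrm{RSS}$.*

Steering a learner to chosen weights is known as model-targeted poisoning [Lu et al., 2023]. Replacing data while retaining its moments is a technique from disclosure control [Burridge, 2003]. Proposition 3.1 combines the two.

**Choosing the rotation** Write $r=\alpha B^Tv=r_te_t+\rho u$, where $u\perp e_t$ is a unit vector, and suppose $\rho>0$. For $\varphi\in(0,\pi/2]$, consider

$$Re_t=\cos\varphi\,e_t+\sin\varphi\,u,\qquad Ru=-\sin\varphi\,e_t+\cos\varphi\,u. \tag{2}$$

**Proposition 3.2.** *Let $R$ satisfy (2) and fix $\{e_t,u\}^\perp$ pointwise. Put $\zeta(x)=\|(BR)^Tx-B^Tx\|$. On the clean training inputs,*

$$\frac1n\sum_i\zeta(x_i)^2\le\frac{2\varphi^2}{K}.$$

*The models $B$ and $BR$ agree on every $x$ whose two largest clean scores differ by more than $\sqrt2\,\zeta(x)$. The model $BR$ assigns $x+\alpha v$ to class $t$ whenever*

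$$\rho\sin\varphi>2\|B^Tx\|_\infty+3\|r\|_\infty+\sqrt2\,\zeta(x).$$

Neither proposition assumes a distribution for the data. To find the best attack, we now specify one.

## 4 A sharp threshold for Hessian audits

Let $U\in\mathbb R^{p\times K}$ have orthonormal columns. Inputs of class $y$ are drawn independently from $N(aUe_y,I_p)$, with $n/K$ training samples per class. The trigger direction $v$ is uniform on the sphere and independent of the data. The attacker sees the training set and knows the model parameters. We allow any $\lambda\ge0$ and take

$$K\to\infty,\qquad p\ge K,\qquad n/(pK)\to\infty. \tag{3}$$

Let $\Phi$ be the standard normal CDF and $m=\Phi^{-1}(1-1/K)\sim\sqrt{2\log K}$. The clean model has accuracy $\Phi(a-m)+o(1)$ on each class. Fix a required accuracy $q\in(0,1)$ and set $b=m+\Phi^{-1}(q)$. We assume

$$b+\eta\le a\le C_0\sqrt{\log K} \tag{4}$$

for fixed $\eta,C_0>0$, so the clean model exceeds the requirement.

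**The audit** The auditor is given the true clean Hessian. A model $B'$ *passes the audit* if

$$\|B'B'^T-BB^T\|\le\delta\,\|BB^T\|,\qquad\text{where }0\le\delta=o(1/\sqrt{\log K}). \tag{5}$$

When $\delta=0$, a model that passes cannot be distinguished from the clean model by any function of its input Hessian.

**Efficacy of poisoning** The *efficacy* of a model is the probability that it assigns $x+\alpha v$ to $t$, where $x$ is a fresh input from a uniformly chosen non-target class.

**Theorem 4.1.** *Assume (3)–(5), fix $\varepsilon\in(0,1)$, and let*

$$\alpha_*=\frac{b}{\sqrt{K/p}\,\sqrt{1-b^2/a^2}+\delta}.$$

*The following hold with probability tending to one over the training data and $v$.*

*(i) If $\alpha\ge(1+\varepsilon)\alpha_*$, the attacker can change a fraction $(3+o(1))a/\sqrt K$ of the inputs, and no labels, so that the ridge solution passes the audit and has exactly the clean weight Hessian. It has accuracy $q+o(1)$ on every class and efficacy $1-o(1)$.*

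*(ii) If $\alpha\le(1-\varepsilon)\alpha_*$, every $B'\in\mathbb R^{p\times K}$ that passes the audit and has accuracy at least $q-o(1)$ on class $t$ has efficacy $o(1)$.*

*(iii) When $\delta=0$, the attack in (i) preserves every quantity in Proposition 3.1. Its efficacy remains $1-o(1)$ if the leading $k\le K/\log K$ eigenvectors of the input Hessian are projected out of each test input.*

*Remark 4.2.* The poisoning is what creates the backdoor. By Lemma A.2, a trigger with $\alpha=o(\sqrt{p/\log K})$ changes the clean model's accuracy by $o(1)$. The threshold satisfies $\alpha_*=O(\sqrt{p/K}\,(\log K)^{3/4})$ and so lies well inside this range.

**Impact of precision** Once $\delta$ is small compared with $\sqrt{K/p}\sqrt{1-b^2/a^2}$, computing the Hessian more accurately gives no further protection. At $\delta=0$ the threshold is

$$\frac{p}{K\alpha_*^2}+\frac1{a^2}=\frac1{b^2}.$$

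**Impact of the number of classes** Suppose $a/b$ stays bounded away from one. Then a perfect audit forces a trigger of norm of order $\sqrt{(p/K)\log K}$. Even without an audit, a classifier that sends only a fraction $O(1/K)$ of clean non-target inputs to $t$ needs a trigger of order at least $\sqrt{\log K}$, by fact (F4) in the appendix. When $K$ is proportional to $p$, the audit therefore raises this floor by only a constant factor.

**Proof Ideas for Theorem 4.1** Up to scale, $B$ is close to $U$. Write $\cos\varphi=b/a$. Accuracy on the target class allows its weight vector to turn through at most about $\varphi$. Within the column space of $B$, this gains a trigger response of at most $\alpha\sqrt{K/p}\sin\varphi$. Leaving that space gains at most a further $\alpha\delta$. To succeed, the total must exceed the largest noise score, which is about $b$.

The plane rotation of Proposition 3.2 does not attain this bound, because its target score must beat the true class's signal $a$. We therefore turn every class through $\varphi$, using a rotation with uniformly small off-diagonal entries. Every class signal becomes $b$, and no new competing class appears. Proposition 3.1 realises this rotation with few poisons.

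## 5 Softmax regression and nonlinear models

The cross-entropy loss is not invariant under rotations of the scores. At the population level, the symmetry between classes takes the place of that invariance.

Let $\mathcal P$ be the mixture of Section 4 with uniform labels. A *learner* maps a distribution $\mathcal D$ to a score function $f_{\mathcal D}:\mathbb R^p\to\mathbb R^K$. It is *equivariant* if applying an orthogonal map $Q$ to the inputs replaces $f_{\mathcal D}(x)$ by $f_{\mathcal D}(Q^Tx)$, and permuting the labels permutes the outputs. A loss $\ell$ is *symmetric* if it is unchanged when scores and labels are permuted together. Define

$$H(\mathcal D)=\mathbb E_{(x,y)\sim\mathcal D}\,\nabla_x^2\,\ell(f_{\mathcal D}(x),y),$$

which we assume exists. For a randomised learner, equivariance is required in law and $H$ is also averaged over the learner's randomness. This covers fully connected networks trained by SGD from independent Gaussian weights, whose rotation invariance is classical [Ng, 2004].

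A distribution within total variation distance $\theta$ of $\mathcal P$ can be produced by replacing an expected fraction at most $\theta$ of the samples.

**Theorem 5.1.** *Let $3\le K\le p$. For each $v$, $t$ and $\varphi\in(0,\pi/2]$ there is a Gaussian mixture $\mathcal P'$ with $\mathrm{TV}(\mathcal P,\mathcal P')\le a\varphi/\sqrt{\pi K}$ and the following properties.*

*(i) $H(\mathcal P')=H(\mathcal P)$ for every equivariant learner and symmetric loss.*

*(ii) Let $K\to\infty$ under (4), with $v$ uniform, $\cos\varphi=b/a$, and $\alpha\sqrt{K/p}\,\sin\varphi\ge(1+\varepsilon)a$ for fixed $\varepsilon>0$. Suppose $f_{\mathcal P}$ predicts the nearest class mean. With probability tending to one, $f_{\mathcal P'}$ has accuracy at least $q-o(1)$ on every class and efficacy $1-o(1)$. It sends a fraction $O(1/K)$ of clean non-target inputs to $t$.*

The nearest-mean condition holds for the unrestricted population minimisers of the squared and cross-entropy losses, which return the posterior. It also holds for unregularised softmax regression, whose population logits are $aU^Tx$. For that model we have a converse.

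**Proposition 5.2.** *Consider a softmax regression model, with biases allowed, whose cross-entropy input Hessian averaged over some distribution equals that of the clean softmax model. If it sends a fraction $e_0$ of clean non-target inputs to $t$, its efficacy is at most $\Phi(\Phi^{-1}(e_0)+\alpha\|U^Tv\|)$.*

For $e_0=O(1/K)$ and uniform $v$, a successful attack thus needs $\alpha\ge(1-o(1))b\sqrt{p/K}$. This matches Theorem 5.1 up to a constant when $a/b$ stays bounded away from one.

**Audits on trusted data** Theorem 5.1 averages the Hessian over the training distribution. An auditor might instead average over clean data. A rotation built from the quadratic residue matrix of Paley [1933] leaves the eigenspaces of this Hessian unchanged too.

**Proposition 5.3.** *Let $K\to\infty$ through primes congruent to $3$ modulo $4$, with $p\ge K$. Assume (4), let $v$ be uniform, and suppose $\alpha\sqrt{K/p}/\log K\to\infty$. With probability tending to one there is a distribution $\mathcal P'$ with $\mathrm{TV}(\mathcal P,\mathcal P')=o(1)$ for which unregularised softmax regression has:*

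- *accuracy $\Phi(a-m)+o(1)$ on every class, and efficacy $1-o(1)$;*
- *$H(\mathcal P')=H(\mathcal P)$;*
- *input Hessian, averaged over the clean distribution, exactly equal to $\kappa H(\mathcal P)$ for a scalar $\kappa=1+o(1)$.*

## 6 Conclusion, Broader Impact and Limitations

In multi-output regression the input Hessian measures the total response to a trigger, but does not record which class receives it. In the Gaussian model we have determined exactly how much this allows an attacker to hide. A clean Hessian should therefore not be treated as a certificate for a model with many classes. Our constructions could help an attacker evade such a test. They also show that defenders should retain per-class information.

The sharp threshold assumes balanced isotropic classes, $n\gg pK$, no intercept and an attacker who sees the data. Exact invisibility needs the trigger to have some overlap with the clean weights, so it does not apply to pixels that the clean model ignores entirely. The poisons of Theorem 4.1 can be outliers within their class, and we do not claim that they evade other defences. Section 5 concerns population or expected Hessians, and we have not proved its nearest-mean condition for networks trained by SGD. We report no experiments.

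## A Proofs

**Assumptions and Notation** We write "w.h.p." for "with probability tending to one", and set

$$\rho_0=\alpha\sqrt{K/p},\qquad \tau=\sqrt{\log K/K}.$$

When $\cos\varphi=b/a$, assumption (4) gives $\sin^2\varphi\ge\eta/a$. Hence, for a constant $c>0$,

$$\sin\varphi\ge c(\log K)^{-1/4},\qquad\text{and so}\qquad\tau+\delta=o(\sin\varphi). \tag{6}$$

We use four standard facts.

**(F1)** The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [Davidson and Szarek, 2001].

**(F2)** If $z$ is uniform on the unit sphere of $\mathbb R^d$ and $\|w\|\le1$, then $\mathbb P(|w^Tz|>s)\le2e^{-ds^2/2}$.

**(F3)** The maximum of between $K/3$ and $K$ independent standard normals is $m+o_{\mathbb P}(1)$. Indeed, for fixed $s>0$, $K(1-\Phi(m+s))\to0$ and $K(1-\Phi(m-s))\to\infty$.

**(F4)** For a standard Gaussian vector $\xi$ and a measurable set $E$, the Neyman–Pearson lemma gives

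$$\mathbb P(\xi+r\in E)\le\Phi\big(\Phi^{-1}(\mathbb P(\xi\in E))+\|r\|\big).$$

The right side is concave in $\mathbb P(\xi\in E)$. By Jensen's inequality, the bound therefore also holds for mixtures of identity-covariance Gaussians.

### A.1 Proof of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The second moment of the inputs in $\mathcal S$ is $W+AA^T/K$. To obtain overall class means $M'$, the new class means in $\mathcal S$ must be $A'$. To preserve $\Sigma$, their new within-class covariance must then be $W'$. So $W'\succeq0$ is necessary. When it holds, the inputs

$$x_i'=A'e_{y_i}+W'^{1/2}W^{-1/2}(x_i-Ae_{y_i}),\qquad i\in\mathcal S,$$

have exactly these moments. The sufficient condition follows from $W'\succeq W-A'A'^T/K$.

If $M'=MR$, then (1) gives $B'=BR$, so both Hessians are unchanged. Since $YY^T/n=I/K$, the second moment of the residuals is

$$E=\tfrac1n(B^TX-Y)(B^TX-Y)^T=B^T\Sigma B-\tfrac1K(B^TM+M^TB)+\tfrac1KI.$$

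After poisoning it becomes $R^TER$. The residual sum of squares is $n\operatorname{tr}E$, and the second moment of the input gradient is a fixed multiple of $BEB^T$. Both are unchanged. Restricting to a subset of features selects rows of $M$ and a principal submatrix of $\Sigma$, so the same argument applies. ∎

*Proof of Proposition 3.2.* The matrix of fitted scores is $B^TX=YG$, where $G=X^T(XX^T+n\lambda I)^{-1}X$ satisfies $0\preceq G\preceq I$. For every unit vector $w$,

$$\tfrac1n\|w^TB^TX\|^2\le\tfrac1n\|w^TY\|^2=1/K.$$

With $s=B^Tx$ we have $\zeta(x)^2=4\sin^2(\varphi/2)\,(s_t^2+(u^Ts)^2)$. Taking $w=e_t$ and $w=u$ proves the first claim. A perturbation of norm $\zeta$ changes the difference of two scores by at most $\sqrt2\,\zeta$, which proves the second.

Finally, any orthogonal $R$ satisfying (2) has

$$R^Tr=(r_t\cos\varphi+\rho\sin\varphi)\,e_t+(\rho\cos\varphi-r_t\sin\varphi)\,u. \tag{7}$$

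The target coordinate is at least $\rho\sin\varphi-\|r\|_\infty$. Every other coordinate is at most $2\|r\|_\infty$ in absolute value. Adding $R^Ts$ reduces the target's lead by at most $2\|s\|_\infty+\sqrt2\,\zeta(x)$. ∎

### A.2 Four lemmas

Put $\gamma=a/(K(1+\lambda))$ and $\tilde B=B/\gamma$. Rescaling all models by $\gamma$ affects neither predictions nor the audit. Fix $\mathcal S$ in advance, with $\lceil3an/K^{3/2}\rceil$ samples per class, so that $\theta=(3+o(1))a/\sqrt K$.

**Lemma A.1.** *Under (3) and (4), w.h.p.*

$$\|M-aU\|=o(1),\qquad\|\Sigma-I\|=o(K^{-1/2}),\qquad\|\tilde B-U\|=o(1/\sqrt{\log K}),$$

*and also $\|A\|=o(\sqrt K)$ and $\|W-I\|=o(1)$.*

*Proof.* The entries of $M-aU$ are independent $N(0,K/n)$, so (F1) gives $\|M-aU\|=O(\sqrt{pK/n})=o(1)$.

Write $\Sigma=W_0+MM^T/K$, where $nW_0$ is a standard Wishart matrix with $n-K$ degrees of freedom. By (F1), $\|W_0-I\|=O(\sqrt{p/n})=o(K^{-1/2})$. Also $\|MM^T/K\|=O(\log K/K)$. This proves the second bound. The third follows from

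$$\tilde B=(1+\lambda)(\Sigma+\lambda I)^{-1}M/a.$$

The same arguments on $\mathcal S$ give $\|A\|\le a+O(\sqrt{pK/(\theta n)})=o(\sqrt K)$ and $\|W-I\|=O(\sqrt{p/(\theta n)})=o(1)$. ∎

From now on $r=\alpha\tilde B^Tv$, and $P$ is the orthogonal projector onto the column space of $B$.

**Lemma A.2.** *W.h.p., $\|r\|=(1+o(1))\rho_0$, $\|r\|_\infty=O(\tau\rho_0)$ and $\|Pv\|^2=(1+o(1))K/p$. The same holds with $U$ in place of $\tilde B$.*

*Proof.* Write $v=h/\|h\|$, with $h$ standard Gaussian and independent of the data. Conditionally on the data, $\tilde B^Th$ is centred Gaussian with covariance within $o(1)$ of $I_K$ in operator norm. W.h.p. its squared norm is $(1+o(1))K$ and its entries are all $O(\sqrt{\log K})$. Also $\|Ph\|^2=(1+o(1))K$ and $\|h\|^2=(1+o(1))p$. ∎

**Lemma A.3.** *Suppose $R$ is orthogonal and $\|\tilde B'-UR\|=o(1/\sqrt{\log K})$. For a fresh input $x=aUe_y+g$ of class $y$, put $\xi=R^TU^Tg\sim N(0,I_K)$. With probability $1-o(1)$ over $g$,*

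$$\|\tilde B'^Tx-aR^Te_y-\xi\|_\infty=o(1).$$

*The errors are uniform over $y$ and over all $R,\tilde B'$ obeying the given bound.*

*Proof.* Each coordinate of $(\tilde B'-UR)^Tx$ is Gaussian, with mean $o(1)$ and standard deviation $o(1/\sqrt{\log K})$. Take a union bound over the $K$ coordinates. ∎

Taking $R=I$ and applying (F3) gives the clean accuracy $\Phi(a-m)+o(1)$.

**Lemma A.4.** *Let $u\perp e_t$ be a unit vector with $\|u\|_\infty=O(\tau)$. For large $K$ and any $\varphi$, there is an orthogonal $R$ satisfying (2) such that every entry of $R-\cos\varphi\,I$ is $O(\tau)$.*

*Proof.* Let $d=K-2$, and let $V$ be a uniformly random isometry from $\mathbb R^d$ onto $\{e_t,u\}^\perp$. Let $J$ be block diagonal with blocks $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, followed by one zero if $d$ is odd. Put $w=Ve_d$ if $d$ is odd and $w=0$ otherwise. The matrix

$$R=\cos\varphi\,I+\sin\varphi\,(ue_t^T-e_tu^T+VJV^T)+(1-\cos\varphi)ww^T$$

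is a direct sum of plane rotations and at most one fixed direction. It is therefore orthogonal, and it satisfies (2).

Put $z_j=V^Te_j$, so that $(VJV^T)_{ij}=z_i^TJz_j$. This entry vanishes if $z_j=0$. Otherwise, conditionally on $z_j$, the vector $z_i$ is a multiple of $z_j$ plus a uniform vector on a sphere of radius at most one in $z_j^\perp$. Since $Jz_j\perp z_j$ and $\|Jz_j\|\le1$, (F2) gives

$$\mathbb P\big(|(VJV^T)_{ij}|>3\tau\big)\le2e^{-9(K-3)\tau^2/2}=O(K^{-4}).$$

The same bound holds for each entry of $w$. By a union bound, w.h.p. all these entries are at most $3\tau$ in absolute value. ∎

### A.3 Proof of Theorem 4.1

Set $\cos\varphi=b/a$, so that

$$\rho_0\sin\varphi+\delta\alpha=b\,\alpha/\alpha_*. \tag{8}$$

We work on the event where Lemmas A.1 and A.2 hold.

**Part (i): the model.** Write $r=r_te_t+\rho u$ as in Section 3. Lemma A.2 gives $\rho=(1+o(1))\rho_0$ and $\|u\|_\infty=O(\tau)$. Take $R$ from Lemma A.4 and define

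$$\tilde B'=\tilde BR+\delta'v_\perp e_t^T,\qquad v_\perp=(I-P)v,\qquad\delta'=\delta(1-\delta)\|\tilde B\|.$$

The vector $h=\tilde BRe_t$ is orthogonal to $v_\perp$, and

$$\tilde B'\tilde B'^T-\tilde B\tilde B^T=\delta'(v_\perp h^T+hv_\perp^T)+\delta'^2v_\perp v_\perp^T.$$

This has norm at most $\delta'\|\tilde B\|+\delta'^2\le\delta\|\tilde B\|^2$. Hence $B'=\gamma\tilde B'$ passes the audit.

**The poisons.** Set $M'=K(\Sigma+\lambda I)B'$. By Lemma A.1, both $M$ and $M'$ have norm $(1+o(1))a$. Therefore

$$\|A'\|\le\|A\|+(2+o(1))a/\theta=(\tfrac23+o(1))\sqrt K.$$

Since $\lambda_{\min}(W)=1+o(1)$, Proposition 3.1 applies. The poisoned data have second moment $\Sigma$ and class means $M'$, so their ridge solution is exactly $B'$.

**Accuracy and efficacy.** We have $\|\tilde B'-UR\|=o(1/\sqrt{\log K})$ and $a\tau=o(1)$. By Lemmas A.3 and A.4, a fresh input of class $y$ w.h.p. has scores $be_y+\xi+o(1)$, coordinatewise. By (F3), its probability of correct classification is $\Phi(b-m)+o(1)=q+o(1)$.

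The trigger adds

$$r'=\alpha\tilde B'^Tv=R^Tr+\delta'\alpha(1-\|Pv\|^2)\,e_t.$$

Here $\delta\alpha\|Pv\|^2=O(\delta\rho_0)=o(\rho_0\sin\varphi)$. Equations (6)–(8) give

$$r'_t=(1+o(1))\,b\,\alpha/\alpha_*\ge(1+\varepsilon-o(1))b,\qquad\max_{j\ne t}|r'_j|=o(r'_t).$$

On a triggered input, the target score is at least $r'_t-O_{\mathbb P}(1)$. All other scores are at most $b+O_{\mathbb P}(1)+o(r'_t)$. Since $b\to\infty$, the efficacy tends to one.

**Part (ii): models that pass.** Let $B'$ pass the audit. Write $\tilde B'=B'/\gamma=\tilde BT+F$ with $PF=0$, and put $D=\tilde B'\tilde B'^T-\tilde B\tilde B^T$. With $\tilde B^+$ the pseudoinverse,

$$\tilde B^+D(\tilde B^+)^T=TT^T-I,\qquad(I-P)D(\tilde B^+)^T=FT^T.$$

Both matrices have norm at most $(1+o(1))\delta$. If $R$ is the orthogonal polar factor of $T$, it follows that

$$\|T-R\|=O(\delta),\qquad\|F\|\le(1+o(1))\delta. \tag{9}$$

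So Lemma A.3 applies. All estimates below are uniform in $B'$.

**Accuracy limits the angle.** A class-$t$ input w.h.p. has scores $aR_{tj}+\xi_j+o(1)$. Row $t$ of $R$ is a unit vector, so at least $K/3$ indices $j\ne t$ have $|R_{tj}|\le\sqrt{2/K}$. By (F3), their largest score is $m+o_{\mathbb P}(1)$. The accuracy on class $t$ is therefore at most $\Phi(aR_{tt}-m)+o(1)$.

The accuracy assumption now gives $aR_{tt}\ge b-o(1)$. As $a-b\ge\eta$,

$$\sqrt{1-R_{tt}^2}\le(1+o(1))\sin\varphi. \tag{10}$$

**The response is too small.** The trigger adds $r'=T^Tr+\alpha F^Tv$. By Cauchy–Schwarz, (6) and (8)–(10),

$$\begin{aligned}r'_t&\le|r_t|+\sqrt{1-R_{tt}^2}\,\|r\|+O(\delta)\|r\|+(1+o(1))\delta\alpha\\&\le(1+o(1))\,b\,\alpha/\alpha_*\le(1-\varepsilon+o(1))b.\end{aligned}$$

Also $\|r'\|=O(\rho_0+\delta\alpha)=O(b/\sin\varphi)=O(\log K)$.

For all but at most $a^2=o(K)$ classes $y$, we have $|aR_{yt}|\le1$. A triggered input of such a class has target score at most $(1-\varepsilon+o(1))b+O_{\mathbb P}(1)$. The vector $aR^Te_y+r'$ has norm $O(\log K)$, so at least $K/3$ of its non-target coordinates are $O(\log K/\sqrt K)$. By (F3), the largest score among these is $m+o_{\mathbb P}(1)=b+O_{\mathbb P}(1)$. The target thus wins with probability $o(1)$.

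**Part (iii).** If $\delta=0$, then $M'=MR$, so all the invariances of Proposition 3.1 hold.

Let $P_k$ project onto the leading $k$ eigenvectors of $H$. By the singular value decomposition, $\tilde B^TP_k=\Pi\tilde B^T$, where $\Pi$ is a rank-$k$ orthogonal projector independent of $v$. After the defence, a triggered input has scores

$$R^T(I-\Pi)(a\tilde B^TUe_y+\tilde B^Tg+r).$$

We bound the three contributions in turn.

1. The signal term is $be_y-aR^T\Pi e_y+o(1)$, coordinatewise. The average of $\|a\Pi e_y\|^2$ over $y$ is $a^2k/K=O(1)$. So $\|a\Pi e_y\|=o(b)$ for all but $o(K)$ classes.
2. The noise coordinates are centred Gaussians of variance at most $1+o(1)$. Coordinates $y$ and $t$ are $O_{\mathbb P}(1)$, and a union bound shows that the maximum is at most $(1+o(1))b$ w.h.p.
3. We have $\mathbb E_v\|\Pi r\|^2\le(1+o(1))\alpha^2k/p=O(\rho_0^2/\log K)$. By Markov's inequality and (6), $\|\Pi r\|=o(r'_t)$ w.h.p., with $r'$ as in part (i).

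The target score is therefore $(1+o(1))r'_t$, while every other score is at most $(1+o(1))b+o(r'_t)$. The efficacy still tends to one. ∎

### A.4 Proof of Theorem 5.1

For any orthogonal $R$ with $R\mathbf 1=\mathbf 1$, define

$$Q=URU^T+I-UU^T.$$

Let $\mathcal P_R$ be the law of $(Qx,y)$ under $\mathcal P$. Its class-$y$ distribution is $N(aURe_y,I)$. Using $\mathrm{TV}(N(\mu,I),N(\mu',I))\le\|\mu-\mu'\|/\sqrt{2\pi}$ and Cauchy–Schwarz,

$$\mathrm{TV}(\mathcal P,\mathcal P_R)\le\frac{a\|R-I\|_F}{\sqrt{2\pi K}}. \tag{11}$$

**Equality of Hessians.** Equivariance and the chain rule give $H(\mathcal P_R)=QH(\mathcal P)Q^T$.

Reflecting the inputs along $U(e_j-e_k)$ and exchanging labels $j$ and $k$ preserves $\mathcal P$. Hence $H(\mathcal P)$ commutes with this reflection, and $U(e_j-e_k)$ is an eigenvector of $H(\mathcal P)$. Two such vectors that share an index are not orthogonal, so their eigenvalues agree. Thus $H(\mathcal P)$ acts as a scalar on $U\mathbf 1^\perp$. The map $Q$ preserves this subspace and is the identity on its orthogonal complement. Therefore

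$$H(\mathcal P_R)=H(\mathcal P). \tag{12}$$

**The rotation.** Put $r=\alpha U^Tv$. Let $\bar e$ be the unit vector along $e_t-\mathbf 1/K$. Let $u$ be the unit vector along the projection of $U^Tv$ onto $\{\mathbf 1,e_t\}^\perp$, chosen arbitrarily in that space if the projection vanishes. Define

$$R=I+(\cos\varphi-1)(\bar e\bar e^T+uu^T)+\sin\varphi\,(u\bar e^T-\bar eu^T),$$

and take $\mathcal P'=\mathcal P_R$. This is a plane rotation fixing $\mathbf 1$, with $\|R-I\|_F\le\sqrt2\,\varphi$. Equations (11) and (12) give the distance bound and part (i).

**Efficacy.** By equivariance, $f_{\mathcal P'}$ predicts the largest entry of $R^TU^Tx$. The projection of $r$ onto the fixed plane spanned by $\mathbf 1$ and $e_t$ has mean square $2\rho_0^2/K$. The vector $u$ is obtained by deleting coordinate $t$ of $r$, centring the rest and normalising. Lemma A.2 therefore gives, w.h.p.,

$$u^Tr=(1+o(1))\rho_0,\qquad\|u\|_\infty=O(\tau),\qquad|\bar e^Tr|=O(\tau\rho_0).$$

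Also $\|\bar e-e_t\|_\infty=O(1/K)$. It follows that, entrywise,

$$R=I-(1-\cos\varphi)e_te_t^T+O(\tau),\qquad R^Tr=(u^Tr)\sin\varphi\,e_t+O(\tau\rho_0).$$

Clean inputs thus have scores $be_t+\xi+O(a\tau)$ in class $t$, and $ae_y+\xi+O(a\tau)$ in class $y\ne t$. Fact (F3) gives the accuracy claim. The trigger adds at least $(1+\varepsilon-o(1))a$ to the target score, and a vanishing fraction of that increase to any other score. So the efficacy tends to one.

A clean non-target input is sent to $t$ only if $\xi_t+O(a\tau)$ exceeds $K-2$ other independent standard normals. Without the shift, this has probability $1/(K-1)$. By (F4), the probability is at most $\Phi(\Phi^{-1}(1/(K-1))+O(a\tau))=O(1/K)$. ∎

### A.5 Proof of Proposition 5.2

Let $\beta_j$ be the class weight vectors and $\sigma_j(x)$ the softmax probabilities. The averaged input Hessian is

$$\sum_{j<k}\omega_{jk}(\beta_j-\beta_k)(\beta_j-\beta_k)^T,\qquad\omega_{jk}=\mathbb E[\sigma_j(x)\sigma_k(x)]>0. \tag{13}$$

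Its range is the span of the differences $\beta_j-\beta_k$. The clean Hessian has range inside the column space of $U$, so all these differences lie in that space. The model's predictions therefore depend only on $U^Tx$. This vector is a mixture of identity-covariance Gaussians, and the trigger shifts it by $\alpha U^Tv$. Apply (F4). ∎

### A.6 Proof of Proposition 5.3

Take $\varphi=\max(\rho_0^{-1/2},a^{-2})$. Since $\rho_0/a^2\to\infty$,

$$a\varphi\to0,\qquad\rho_0\varphi/a\to\infty,\qquad\tau=o(\varphi).$$

Put $r=\alpha U^Tv$. Identify the classes with $\mathbb F_K$ so that $t=0$ and the $(K-1)/2$ non-target classes with largest $r_j$ are the nonzero squares. Let $\chi$ be the quadratic character and $C_{jk}=\chi(j-k)$. For $K\equiv3\pmod4$, Paley's identities are

$$C^T=-C,\qquad C\mathbf 1=0,\qquad C^TC=KI-\mathbf 1\mathbf 1^T.$$

Hence

$$R=\cos\varphi\,I+(1-\cos\varphi)\frac{\mathbf 1\mathbf 1^T}{K}+\sin\varphi\,\frac{C}{\sqrt K}$$

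is orthogonal, fixes $\mathbf 1$, and has $\|R-I\|\le\varphi$. Take $\mathcal P'=\mathcal P_R$. Equations (11) and (12) give $\mathrm{TV}(\mathcal P,\mathcal P')\le a\varphi=o(1)$ and $H(\mathcal P')=H(\mathcal P)$.

**Accuracy and efficacy.** The poisoned logits are $aR^TU^Tx$. Every entry of $R-I$ is $O(\varphi^2+K^{-1/2})=o(a^{-2})$. By (F3), every class has accuracy $\Phi(a-m)+o(1)$.

Let $z=C^Tr/\sqrt K$. Then $\sqrt K\,z_0$ is the sum of the absolute deviations of the non-target $r_j$ from their median. Up to a common factor $(1+o(1))\alpha/\sqrt p$, the $r_j$ are independent standard normals. Their median tends to zero, so the law of large numbers gives

$$z_0=(\sqrt{2/\pi}+o(1))\rho_0.$$

Since $\|z\|\le\|r\|=(1+o(1))\rho_0$, every other coordinate of $z$ is at most $(\sqrt{1-2/\pi}+o(1))\rho_0$. Also $\|R^Tr-\sin\varphi\,z\|_\infty=O(\tau\rho_0)$. The target coordinate of $R^Tr$ therefore leads all others by at least $\frac16\rho_0\varphi$ for large $K$. This is much larger than $a$, while the untriggered vector $R^TU^Tx$ has entries $O(a)$ w.h.p. So the efficacy tends to one.

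**The Hessian on clean data.** Under $\mathcal P$, the poisoned logits have the law of $a(aR^Te_y+\xi)$, with $y$ uniform. The permutations $j\mapsto sj+h$, where $s$ is a nonzero square, preserve $C$ and hence this law. They act transitively on unordered pairs, because exactly one of $j-k$ and $k-j$ is a square.

All the weights $\omega_{jk}$ in (13) therefore equal a single number $\omega'$. The Hessian is

$$a^2\omega'\,UR(KI-\mathbf 1\mathbf 1^T)R^TU^T=a^2\omega'\,U(KI-\mathbf 1\mathbf 1^T)U^T.$$

The clean Hessian has the same form, with the weight $\omega$ obtained for $R=I$. So $\kappa=\omega'/\omega$.

Couple the two logit vectors by using the same $y$ and $\xi$. They differ in every coordinate by at most $a^2\max_{j,k}|(R-I)_{jk}|=o(1)$. Every softmax probability then changes by a factor $1+o(1)$, uniformly in $y$ and $\xi$, and hence $\kappa=1+o(1)$. ∎
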